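\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\tT}{t_{\mathrm{TCPR}}}
\newcommand{\CT}{\mathcal{C}^{\mathrm{TCPR}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

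\title{Rate-optimal Conformal Prediction for Full Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predicted rank is far more useful when it comes with a reliable error bar.
In full ranking, the error bars for $m$ test items must be calibrated from the relative order of $n$ other items.
The envelope method TCPR does this with guaranteed coverage, and Distribution-informed Conformal Ranking (DCR) was proposed as a valid method with smaller sets.
We show that DCR is not valid: on i.i.d.\ data its coverage can approach $1-2\alpha$ instead of $1-\alpha$.
We then introduce Reference-sampled Conformal Ranking (\textbf{RCR}), which has coverage at least $1-\alpha$ for every score and every sample size under exchangeability.
For the rank residual score, under a local smoothness condition, its expected relative length is within $O(1/n)$ of the limiting oracle length, uniformly in $m$.
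No valid method improves this rate, whereas for $m\ge n$ every tuning of TCPR loses at least order $\sqrt{\log n/n}$.
A guarded variant retains validity and the optimal rate, and its sets are always contained in those of TCPR.
\end{abstract}

\section{Introduction}
Learned rankings decide which documents, products or molecules are examined first.
A user of such a ranking needs to know how far an item may lie from its predicted position.
Conformal prediction (CP) \citep{vovk2005} answers questions of this kind without a model for the data, provided that the errors on a calibration set can be observed.
In full ranking they cannot, because the position of a calibration item among all $n+m$ items depends on the unknown outcomes of the $m$ test items.

Two methods address this difficulty.
Transductive Conformal Prediction for Ranking (TCPR) \citep{fermanian2025} replaces each calibration score by its worst case over a rank envelope, which is valid but conservative.
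Distribution-informed Conformal Ranking (DCR) \citep{liao2026} averages over a Negative Hypergeometric law instead.
Its main guarantees, Theorems~3.2 and~3.3 of that paper, assert that it has coverage $1-\alpha$ and that its sets are no larger than those of TCPR.
Neither statement quantifies the distance to the oracle that knows the calibration ranks, and we show below that the first is false.
This leaves open how close to the oracle a valid method can get.

We answer this question with Reference-sampled Conformal Ranking (\textbf{RCR}), which rests on two observations.
First, the rank of an item within a random reference set can be simulated exactly from a candidate value of its absolute rank, even after conditioning on all the features.
Calibration and test items can therefore be scored in the same way.
Items that share a reference set are dependent, so this yields only a few exchangeable blocks.
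Second, a monotone recursion started from its largest state controls the expected loss after any number of exchangeable blocks, and its slack decays geometrically when it contracts.
A bounded number of blocks then suffices for an error of order $1/n$.

Our contributions are the following.
\begin{itemize}
\item We show that DCR and its Monte-Carlo variant can miss almost twice as often as intended (Proposition~\ref{prop:dcr}). We prove that RCR is valid under exchangeability alone (Theorem~\ref{thm:valid}).
\item For the rank residual score under local smoothness, we prove that RCR has excess length $O(1/n)$ (Theorem~\ref{thm:eff}). TCPR has excess length $\Omega(\sqrt{\log n/n})$ (Theorem~\ref{thm:tcpr}), and the rate $1/n$ is optimal among all valid methods (Theorem~\ref{thm:lower}).
\item For the same score, we give a variant that has both properties asserted for DCR together with the optimal rate (Theorem~\ref{thm:guard}).
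\end{itemize}

\section{Background}

\paragraph{Full ranking setup.}
There are $N=n+m$ items $(X_i,Y_i)\in\mathcal X\times\R$.
Those indexed by $[n]=\{1,\dots,n\}$ form the calibration set, and $j\in\{n+1,\dots,N\}$ always denotes a test index.
The absolute rank of item $i$ is $R_i=\#\{l\in[N]:Y_l\le Y_i\}$, and the relative rank of a calibration item is $R_i^c=\#\{l\in[n]:Y_l\le Y_i\}$.
We observe all the features and the relative ranks.
Given $\alpha\in(0,1)$, we want sets $\calC_j\subseteq[N]$ with $\Prob(R_j\in\calC_j)\ge1-\alpha$, under the assumption used by \citet{liao2026}.

\begin{assumption}\label{ass:exch}
The $N$ items are exchangeable, and $Y_1,\dots,Y_N$ are almost surely distinct.
\end{assumption}

A pre-trained model supplies a real-valued non-conformity score $s(X_i,r)$, which may also depend on the multiset of all features.
This includes the rank-based (RA) and value-based (VA) scores of \citet{fermanian2025}.
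If $\widehat R_i$ is the predicted rank, the RA score is
\[
s(X_i,r)=|r-\widehat R_i|/N,
\]
where we have divided by $N$ for convenience.
Oracle CP applies split CP to the unobserved scores $s(X_i,R_i)$, $i\in[n]$.

\paragraph{Transductive conformal prediction for ranking (TCPR).}
Let $R_{(1)}<\dots<R_{(n)}$ be the absolute ranks of the calibration items.
They form a uniformly random $n$-subset of $[N]$.
For $\delta\in(0,\alpha)$, an \emph{envelope} is a family of nonrandom integer intervals in $[N]$ such that
\begin{equation}\label{eq:env}
\Prob\bigl(R_{(k)}\in[R_k^-,R_k^+]\text{ for all }k\in[n]\bigr)\ge1-\delta .
\end{equation}
An envelope found by simulation is treated as fixed.
The calibration item $i$ with relative rank $k$ receives the proxy score $\max\{s(X_i,r):R_k^-\le r\le R_k^+\}$.
The threshold $\tT$ is the $\lceil(n+1)(1-\alpha+\delta)\rceil$-th smallest proxy score, or $\infty$ if this index exceeds $n$.
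\citet{fermanian2025} prove that $\CT_j=\{r:s(X_j,r)\le\tT\}$ has coverage at least $1-\alpha$ under Assumption~\ref{ass:exch}.

\paragraph{Distribution-informed conformal ranking (DCR).}
For the calibration item $i$ with relative rank $k$, draw $\widetilde R_i$ from the law of $R_{(k)}$, which is a shifted Negative Hypergeometric law.
The draws are independent given the data.
DCR uses as its threshold the $\lceil(n+1)(1-\alpha)\rceil/(n+1)$ quantile of
\[
F_{\mathrm{mix}}(t)=\frac1n\sum_{i=1}^n\Prob\bigl(s(X_i,\widetilde R_i)\le t\mid\text{data}\bigr).
\]
Its Monte-Carlo variant MDCR uses the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of the scores $s(X_i,\widetilde R_i)$.

The imputation law is correct given $R_i^c$ alone.
It need not be correct given $R_i^c$ and $\widehat R_i$, and the score involves $\widehat R_i$.
For example, take $n=m=1$, $\alpha=1/2$ and the RA score.
Then $F_{\mathrm{mix}}(0)=1/2$, so DCR returns $\{\widehat R_2\}$, and a model that reverses the two items has coverage zero.
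The failure persists in large samples, as we prove in Appendix~\ref{app:dcr}.

\begin{proposition}[Undercoverage of DCR]\label{prop:dcr}
Let $\alpha\le1/2$ and $\beta<2\alpha$.
There are an i.i.d.\ distribution and a ranking model, satisfying Assumption~\ref{ass:exch}, for which both DCR and MDCR with the RA score have
\[
\limsup\,\Prob(R_j\in\calC_j)\le1-\beta\qquad\text{as }n\to\infty\text{ and }m/n\to\infty .
\]
\end{proposition}

Hence Theorems~3.2 and~3.7 of \citet{liao2026}, and the false coverage bound in their Theorem~3.5, do not hold as stated.
This does not conflict with the good coverage that they observe on their datasets.
It does mean that a distribution-free improvement of TCPR needs a different construction.

\section{Methodology and theoretical analysis}
Throughout, we set
\[
K=\lceil1/\alpha\rceil+9,\qquad b=\Bigl\lfloor\frac n{2K+1}\Bigr\rfloor,\qquad h=n^{-1/2},\qquad
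\rho=\min\{\alpha,1-\alpha\}\,n^{-1/4},\qquad\varepsilon=n^{-1/10}.
\]
If $b=0$, RCR returns $[N]$.

\paragraph{Ranks within a reference set.}
For $J\subseteq[N]$, let $Q_i(J)=\#\{l\in J:Y_l\le Y_i\}$.
This count is observed when $i\in[n]$ and $J\subseteq[n]$.

\begin{proposition}[Reference Rank Distribution]\label{prop:ref}
Let $J$ be a uniform $b$-subset of $[N]$, independent of the data.
Then $W=\{R_l:l\in J\}$ is also a uniform $b$-subset independent of the data, and $Q_i(J)=|W\cap[R_i]|$ for all $i$.
\end{proposition}

This holds because, given the data, $l\mapsto R_l$ is a fixed permutation.
It allows us to simulate the count of a test item from any candidate rank.
We turn a count $p\in\{0,\dots,b\}$ into a score by
\[
g_i(p)=s\bigl(X_i,\max\{1,\lceil Np/b\rceil\}\bigr),\qquad
g_i^+(p)=\max\{g_i(p'):0\le p'\le b,\ |p'-p|\le1\}.
\]

\paragraph{Constructing the block losses.}
Split $P=[(K+1)b]$ into consecutive blocks $I_0,\dots,I_K$ of size $b$.
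We call $I_0$ the pilot.
Reference sets should be drawn from the whole population, and we imitate such draws inside the calibration set.
Draw independent uniform $b$-subsets $\widetilde J_1,\dots,\widetilde J_K$ of $[N-1]$.
Keep the labels that lie in $P$, and rename the other labels that occur, in increasing order, as $|P|+1,|P|+2,\dots$.
At most $Kb$ labels are renamed, so the resulting sets $J_1,\dots,J_K$ lie in $[n]$.

Let $\Gamma$ be uniform on $[-1,1]$.
The \emph{loss} of a family of $b$ scores $(S_i)_{i\in I}$ is
\begin{equation}\label{eq:loss}
L(t)=\frac1b\sum_{i\in I}\Prob_\Gamma(S_i>t+h\Gamma),\qquad L(\infty)=0 .
\end{equation}
Let $L_0$ be the loss of $(g_i(Q_i(I_0)))_{i\in I_0}$.
For $k\in[K]$, let $L_k$ be the loss of $(g_i^+(Q_i(J_k)))_{i\in I_k}$.

\paragraph{Reference-sampled conformal ranking (RCR).}
The pilot fixes a map $\theta$ from states to thresholds.
With $\tau(p)=\min\{t:L_0(t)\le p\}$, put
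\begin{equation}\label{eq:theta}
\eta=(1-\varepsilon)\,\frac{\tau(\alpha-\rho)-\tau(\alpha+\rho)}{2\rho},\qquad
\theta(z)=\begin{cases}\tau(\alpha)+\eta\max\{z,-\rho\},&z\le\rho,\\ \infty,&z>\rho.\end{cases}
\end{equation}
Each remaining block updates the state once:
\begin{equation}\label{eq:rec}
z_0=1+\rho,\qquad z_k=\Phi_k(z_{k-1}),\qquad
\Phi_k(z)=\sup_{y\le z}\bigl\{y+L_k(\theta(y))-\alpha'\bigr\}.
\end{equation}
The working level $\alpha'$ equals $\alpha$ unless stated otherwise.
Without the supremum, this is a slightly damped Newton step towards the threshold with loss $\alpha'$.
The supremum makes the step monotone for every dataset.
Algorithm~\ref{alg:rcr} collects the steps.
The losses are piecewise linear, so computing the threshold from the scores takes $O(n\log n)$ operations.

\begin{algorithm}[h]
\caption{Reference-sampled Conformal Ranking (RCR)}\label{alg:rcr}
\begin{algorithmic}[1]
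\STATE \textbf{Input:} features $X_1,\dots,X_N$, relative ranks $R_1^c,\dots,R_n^c$, score $s$, level $\alpha$.
\STATE \textbf{Step 1: Form the Block Losses}
\STATE Draw $J_1,\dots,J_K$ and compute $L_0,\dots,L_K$ by \eqref{eq:loss}.
\STATE \textbf{Step 2: Run the Monotone Recursion}
\STATE Compute $\theta$ by \eqref{eq:theta} and $z_K$ by \eqref{eq:rec}.
\STATE \textbf{Step 3: Simulate a Reference Set for the Test Items}
\STATE Independently draw $\Gamma\sim\mathrm{Unif}[-1,1]$ and a uniform $b$-subset $W$ of $[N]$.
\STATE \textbf{Return} $\calC_j=\{r\in[N]:g_j(|W\cap[r]|)\le\theta(z_K)+h\Gamma\}$ for $j=n+1,\dots,N$.
\end{algorithmic}
\end{algorithm}

Let $\calF_0$ be the $\sigma$-field generated by the pilot items and the multiset of all items.
The next theorem is proved in Appendix~\ref{app:valid}.

\begin{theorem}[Marginal Validity]\label{thm:valid}
Under Assumption~\ref{ass:exch}, for every score, all $n,m\ge1$ and every working level $\alpha'\in(0,1)$, RCR satisfies $\Prob(R_j\in\calC_j\mid\calF_0)\ge1-\alpha'$.
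In particular, with $\alpha'=\alpha$,
\[
\Prob(R_j\in\calC_j)\ge1-\alpha .
\]
\end{theorem}

\paragraph{Efficiency and comparison with TCPR.}
We measure efficiency under a local smoothness condition, which plays no part in validity.

\begin{assumption}\label{ass:reg}
The items are i.i.d., the score is RA, and $\widehat R_i$ is the rank of $A(X_i)$ among $A(X_1),\dots,A(X_N)$ for a fixed real function $A$.
Both $Y$ and $A(X)$ have continuous distribution functions.
Put $U=F_Y(Y)$, $V=F_{A(X)}(A(X))$ and $M(t)=\Prob(|U-V|\le t)$.
There are $q\in(0,1)$ and $0<\kappa<\min\{q,1-q\}$ such that $M(q)=1-\alpha$, the pair $(U,V)$ has a Lipschitz density $\psi$ on $\{(u,v)\in[0,1]^2:\bigl||u-v|-q\bigr|\le\kappa\}$, and $M'(q)>0$.
\end{assumption}

For example, any positive Lipschitz copula density qualifies.
As $n\to\infty$, the threshold of oracle CP tends to $q$, and its expected relative length tends to $\Lambda^*=2q-q^2$.
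We define the \emph{excess length} of a method by
\[
\Exc(\calC_j)=\E|\calC_j|/N-\Lambda^*.
\]
The following two theorems are proved in Appendices~\ref{app:eff} and~\ref{app:tcpr}.

\begin{theorem}[Oracle Efficiency]\label{thm:eff}
Under Assumption~\ref{ass:reg}, there is a constant $C$, depending only on $\alpha$ and the law of $(U,V)$, such that for all $n,m\ge1$ RCR satisfies
\begin{equation}\label{eq:eff}
1-\alpha\le\Prob(R_j\in\calC_j)\le1-\alpha+\frac Cn,\qquad|\Exc(\calC_j)|\le\frac Cn .
\end{equation}
The same holds for any positive working level $\alpha'\in[\alpha-1/n,\alpha]$.
\end{theorem}

\begin{theorem}[Cost of Envelopes]\label{thm:tcpr}
Under Assumption~\ref{ass:reg}, there are $c>0$ and $n_1$ such that for all $m\ge n\ge n_1$, every $\delta\in(0,\alpha)$ and every envelope satisfying \eqref{eq:env},
\[
\Exc(\CT_j)\ge c\sqrt{\frac{\log n}{n}} .
\]
\end{theorem}

Here $\delta$ may depend on $n$ and $m$, so no tuning closes the gap between the two methods.

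\paragraph{Optimality of the rate.}
The next bound applies to arbitrary set-valued methods, including randomized ones and ones that see the calibration outcomes.
It shows that $C/n$ cannot be replaced by $o(1/n)$ in a length bound that is uniform in $m$.
The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $\alpha$, there are a distribution satisfying Assumption~\ref{ass:reg} and constants $c,C_0>0$ with the following property.
Let $m\ge C_0n^2$, and let $\calC_j$ be a randomized function of $(X_1,\dots,X_N,Y_1,\dots,Y_n)$ whose coverage is at least $1-\alpha$ for all i.i.d.\ data without ties.
Then $\Exc(\calC_j)\ge c/n$ under this distribution.
\end{theorem}

\paragraph{A guarded variant that never exceeds TCPR.}
On a particular dataset, RCR may return a larger set than TCPR.
Intersecting the two sets could lose coverage, so we intersect only when the pilot indicates that this is harmless.
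Consider the RA score with arbitrary predicted ranks, and fix $\delta\in(0,\alpha)$ and an envelope.
Put $w=n^{-1/3}$ and $\alpha'=\alpha-1/n$.
The pilot \emph{passes} if
\begin{equation}\label{eq:check}
\sup_{|z|\le\rho}\bigl\{z+L_0(\theta(z)-2w)+2w-\alpha'\bigr\}\le\rho
\qquad\text{and}\qquad L_0(\theta(\rho)+3w)\ge\alpha-\delta/2 .
\end{equation}
If $\min\{n,m\}\ge n_0$ and the pilot passes, Guarded RCR (\textbf{GRCR}) returns $\calC_j\cap\CT_j$, where $\calC_j$ is the RCR set at working level $\alpha'$.
Otherwise it returns $\CT_j$.
We prove the following in Appendix~\ref{app:guard} and compare all the methods in Table~\ref{tab:compare}.

\begin{theorem}[Validity, Domination and Optimal Rate]\label{thm:guard}
There is $n_0=n_0(\alpha,\delta)$ for which GRCR has the following properties.
\begin{enumerate}
\item Its sets are always contained in those of TCPR.
\item Under Assumption~\ref{ass:exch}, its coverage is at least $1-\alpha$ for all $n,m\ge1$.
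\item Under Assumption~\ref{ass:reg}, it satisfies \eqref{eq:eff} for all $n\ge1$ and $m\ge n_0$, with $C$ also depending on $\delta$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Guarantees for the RA score. The ranges of $m$ are given in the theorems.}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
Method & Coverage (Assumption~\ref{ass:exch}) & Excess length (Assumption~\ref{ass:reg})\\
\midrule
TCPR & $\ge1-\alpha$ & $\Omega(\sqrt{\log n/n})$\\
DCR, MDCR & can approach $1-2\alpha$ & not studied here\\
RCR, GRCR & $\ge1-\alpha$ & $O(1/n)$\\
Any valid method & $\ge1-\alpha$ & $\Omega(1/n)$ for some distribution\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope of the Guarantees]
RCR is randomized, and its guarantees average over this randomness.
The efficiency results concern the RA score and are statements about rates.
The constants $C$ and $n_0$ are large and have not been optimized; at $\alpha=0.1$, a block holds only $\lfloor n/39\rfloor$ items.
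We report no experiments, and we do not claim shorter sets than DCR, or a strict gain over TCPR at small $n$.
\end{remark}

\section{Related work}

\paragraph{Uncertainty quantification for ranks.}
The problem, the RA and VA scores, and TCPR are due to \citet{fermanian2025}, who build on \citet{gazin2024}.
The idea of replacing envelopes by an exact rank distribution is due to \citet{liao2026}.
We use such a distribution in the opposite direction, from absolute to relative ranks.
\citet{leeren2026} study a different target, the ordering of the test outcomes among themselves, with family-wise error or false discovery rate control.

\paragraph{Conformal prediction and monotone recursions.}
Conformal risk control \citep{angelopoulos2024} and hierarchical CP \citep{lee2023} calibrate from $K$ exchangeable losses or groups using a correction of order $1/(K+1)$.
\citet{bai2026} give a uniform improvement of the former.
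A correction of that order is too large here, since our reference sets have size proportional to $n$ and $K$ is bounded.
The update inside \eqref{eq:rec} is the stochastic approximation step of \citet{robbins1951}.
It was brought to online CP by \citet{gibbs2021}, who obtain long-run coverage by telescoping it and also analyze its stationary regime.
Starting a monotone random recursion from an extreme state is a device of \citet{loynes1962}, also central to \citet{propp1996}.
Lemma~\ref{lem:mono} combines these two ideas to control the last iterate.
The proof of Theorem~\ref{thm:lower} uses the standard comparison of a prediction set with a density level set; see \citet{lei2013}.

\section{Conclusion}
Imputing calibration ranks from their Negative Hypergeometric law does not give distribution-free coverage.
Simulating reference ranks for the test items and calibrating by a monotone recursion does.
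For the RA score under local smoothness, the resulting sets are within $O(1/n)$ of the limiting oracle length, which is the best possible rate, and a guarded version never exceeds TCPR.
Natural next questions are the sharp constant, the corresponding rate for the VA score, and bounds that remain uniform as the model becomes perfect.

\section{Impact statement}
This work is theoretical.
Its practical message is that the nominal level of DCR should not be treated as a guarantee in applications that require one.

\appendix

\section{Notation and standard facts}
Constants $c,C>0$ may change from line to line and never depend on $n$ or $m$.
The same holds for the constants implicit in $O(\cdot)$.
We write $\|\cdot\|$ for the supremum norm on $[0,1]$, and $|\cdot|$ for cardinality or Lebesgue measure.
Let $\len(v,t)=|\{u\in[0,1]:|u-v|\le t\}|$.
This function is Lipschitz, and $\int_0^1\len(v,q)\,dv=\Lambda^*$.
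We use the following facts.
\begin{itemize}
\item[(F1)] The empirical CDF of $k$ i.i.d.\ variables is uniformly within $x$ of their CDF with probability at least $1-2e^{-2kx^2}$ \citep{massart1990}.
\item[(F2)] The frequency of an event of probability $p$ in $k$ independent trials is within $\sqrt{2px/k}+x/k$ of $p$ with probability at least $1-2e^{-x}$ (Bernstein's inequality).
\item[(F3)] The proportion of marked items in a uniform $k$-subset of a finite population is within $x$ of the population proportion with probability at least $1-2e^{-2kx^2}$ \citep{hoeffding1963}.
\item[(F4)] A sum of independent Bernoulli variables with variance $\sigma^2$ has a unimodal mass function bounded by $C/\sigma$. Adding one more independent Bernoulli variable therefore changes its law by at most $2C/\sigma$ in $\ell^1$.
\item[(F5)] $R_{(k)}$ has mean $k(N+1)/(n+1)$ and variance at most $N^2/n$. By Chebyshev's inequality and $1-\delta>1-\alpha$, each envelope interval $[R_k^-,R_k^+]$ therefore contains a point within $CN/\sqrt n$ of $Nk/n$, with $C=C(\alpha)$.
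\end{itemize}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:dcr}}\label{app:dcr}
\begin{proof}
Choose $p\in(0,2\alpha)$ and $d\in(0,1)$ with $p(1-d)\ge\beta$.
Let $U$ be uniform on $[0,1]$.
Independently, let $B\in\{-1,0,1\}$ have $\Prob(B=1)=\Prob(B=-1)=p/2$.
Put $V=U+dB$ if this lies in $[0,1]$, and $V=U$ otherwise.
The transition from $U$ to $V$ is symmetric, so $V$ is uniform, and $\Prob(V\ne U)=p(1-d)$.
Take $(X,Y)=(V,U)$ and $\widehat R_i=NG(V_i)$, where $G$ is the empirical CDF of $V_1,\dots,V_N$.

Let $\gamma=(nN)^{-1/4}$, so that $\gamma\sqrt n\to0$ and $\gamma\sqrt N\to\infty$.
By (F1), with probability tending to one,
\begin{equation}\label{eq:dcrgood}
\|G-\id\|<\gamma/2\qquad\text{and}\qquad\max_i|R_i/N-U_i|<\gamma/2 .
\end{equation}
Put $e_i=\widetilde R_i/N-U_i$.
On \eqref{eq:dcrgood}, $s(X_i,\widetilde R_i)>d-\gamma$ implies $|e_i+U_i-V_i|>d-2\gamma$.
If also $|e_i|\le d/2$ and $\gamma<d/4$, this forces $V_i\neq U_i$ and $d-B_ie_i>d-2\gamma$.
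Hence
\[
\one\{s(X_i,\widetilde R_i)>d-\gamma\}\le\one\{|e_i|>d/2\}+\one\{|e_i|<2\gamma\}+\one\{B_ie_i<0\}.
\]
We average this over $i\in[n]$.
The first term has mean $o(1)$, because $U_i$ and $\widetilde R_i/N$ are both within $O(n^{-1/2})$ of $R_i^c/n$ in $L^2$.
For the second term, condition on $R_i^c=k$.
Then $U_i$ is independent of $\widetilde R_i$ and has the $\mathrm{Beta}(k,n+1-k)$ density.
This density is $O(\sqrt n)$, uniformly for $k/n$ in a compact subset of $(0,1)$.
Since $R_i^c$ is uniform on $[n]$ and $\gamma\sqrt n\to0$, the second term also has mean $o(1)$.
Finally, $(B_i)_{i\le n}$ is independent of $(e_i)_{i\le n}$, so the third term averages to at most $p/2+o_P(1)$.

The fraction of imputed scores above $d-\gamma$ is thus at most $p/2+o_P(1)$.
This fraction is bounded, so the same bound holds for its conditional mean $1-F_{\mathrm{mix}}(d-\gamma)$.
As $p/2<\alpha$, both thresholds are at most $d-\gamma$ with probability tending to one.
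On \eqref{eq:dcrgood}, a test item with $V_j\ne U_j$ has true score above $d-\gamma$.
The miscoverage is therefore at least $p(1-d)-o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

\begin{lemma}[Monotone Calibration]\label{lem:mono}
Let $\theta$ be a fixed map of the form \eqref{eq:theta}.
Let $L_1,\dots,L_{K+1}$ be exchangeable random continuous functions from $\R$ to $[0,1]$, extended by $L_k(\infty)=0$.
Then the recursion \eqref{eq:rec} satisfies $\E L_{K+1}(\theta(z_K))\le\alpha'$.
\end{lemma}
\begin{proof}
Each $\Phi_k$ is nondecreasing, and $\Phi_k(z)\ge z+L_k(\theta(z))-\alpha'$.
Also $\Phi_k(z_0)\le z_0$, because $y+L_k(\theta(y))$ is at most $\rho+1$ for $y\le\rho$ and equals $y$ for $y>\rho$.
In particular $z_k\in[z_0-k,z_0]$.
Put $z'=\Phi_{K+1}\circ\dots\circ\Phi_2(z_0)$.
By monotonicity,
\[
z_{K+1}=\Phi_{K+1}\circ\dots\circ\Phi_2(\Phi_1(z_0))\le z' .
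\]
By exchangeability, $z'$ has the law of $z_K$.
Hence $\E L_{K+1}(\theta(z_K))-\alpha'\le\E z_{K+1}-\E z_K\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Assume $b\ge1$ and, by symmetry, $j=N$.
Given $\calF_0$, the map $\theta$ is fixed and nondecreasing, and the non-pilot items are exchangeable.

\emph{Step 1: undoing the renaming.}
For fixed $\widetilde J_1,\dots,\widetilde J_K$, the renaming extends to a permutation of $[N]$ that fixes each element of $P\cup\{N\}$.
By exchangeability, using $\widetilde J_k$ in place of $J_k$ does not change the law of $(L_0,\dots,L_K,X_N,R_N)$ given $\calF_0$.
It therefore does not change the conditional law of $(\calC_N,R_N)$.
We use $\widetilde J_k$ from now on.

\emph{Step 2: ideal reference sets.}
Let $J_1^\circ,\dots,J_{K+1}^\circ$ be independent uniform $b$-subsets of $[N]$, independent of the data.
For $k\le K$, construct $\widetilde J_k$ from $J_k^\circ$ by replacing $N$, if present, with a uniform element of $[N]\setminus J_k^\circ$.
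By symmetry, $\widetilde J_k$ is a uniform $b$-subset of $[N-1]$, as required.
By Proposition~\ref{prop:ref}, the sets $W_k=\{R_l:l\in J_k^\circ\}$ are i.i.d., uniform and independent of the data.
We may thus take $W=W_{K+1}$.

Fix a $b$-subset $I_{K+1}$ of $[N]\setminus P$ that contains $N$.
For $k\in[K+1]$, let $L_k^\circ$ be the loss of $(g_i(Q_i(J_k^\circ)))_{i\in I_k}$.
Let $\Phi_k^\circ$ and $z_k^\circ$ be the corresponding maps and states.
Given the multiset of items, $L_k^\circ$ is a fixed function of $(X_i,R_i)_{i\in I_k}$ and $W_k$.
So $L_1^\circ,\dots,L_{K+1}^\circ$ are exchangeable given $\calF_0$.

\emph{Step 3: comparison.}
We have $|Q_i(\widetilde J_k)-Q_i(J_k^\circ)|\le1$, so the definition of $g_i^+$ gives $L_k\ge L_k^\circ$.
By induction, $z_K\ge z_K^\circ$.
Put $S^\circ=g_N(Q_N(J_{K+1}^\circ))$.
Then $R_N\notin\calC_N$ exactly when $S^\circ>\theta(z_K)+h\Gamma$.
Given $\calF_0$, the law of $(z_K^\circ,g_i(Q_i(J_{K+1}^\circ)))$ is the same for all $i\in I_{K+1}$.
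Hence, for every constant $x$,
\begin{equation}\label{eq:sym}
\Prob\bigl(S^\circ>\theta(z_K^\circ)+x+h\Gamma\mid\calF_0\bigr)=\E\bigl[L_{K+1}^\circ(\theta(z_K^\circ)+x)\mid\calF_0\bigr].
\end{equation}
At $x=0$, the left side is at least the conditional miscoverage, and the right side is at most $\alpha'$ by Lemma~\ref{lem:mono}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}\label{app:eff}
We keep the coupling of Appendix~\ref{app:valid}.
By enlarging $C$, we may assume that $n$ is large.
On $[q-\kappa,q+\kappa]$, the function $M$ has the Lipschitz derivative
\[
f(t)=\int_0^{1-t}\psi(v+t,v)\,dv+\int_t^1\psi(v-t,v)\,dv .
\]
Shrink $\kappa$ so that $f\ge f(q)/2$ there.
Let $G$, $H_J$ and $M_I$ be the empirical CDFs of $(V_i)_{i\in[N]}$, $(U_i)_{i\in J}$ and $(|U_i-V_i|)_{i\in I}$.
Each of the losses $L_0,L_k,L_k^\circ$ is the loss of scores satisfying
\begin{equation}\label{eq:approx}
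\bigl|S_i-|H_J(U_i)-G(V_i)|\bigr|\le2/b,\qquad i\in I,
\end{equation}
for some $b$-subsets $I,J$ that are independent of the data and may overlap.

\begin{lemma}[Regularity of a Block]\label{lem:block}
Let $L$ be such a loss, and put $D=h+\|H_J-\id\|+\|G-\id\|+\|M_I-M\|$.
Then $\E D^2\le C/n$.
With probability at least $1-Cn^{-2}$, we have $D\le C\sqrt{\log n/n}$ and, on $|t-q|\le\kappa/2$,
\[
|L(t)-1+M(t)|\le CD,\qquad|L'(t)+f(t)|\le n^{-1/9}\quad\text{almost everywhere}.
\]
\end{lemma}
\begin{proof}
Condition on $I$ and $J$.
The bounds on $D$ follow from (F1).
The bound on $L$ follows because $S_i-h\Gamma$ is within $CD$ of $|U_i-V_i|$ and $M$ is Lipschitz near $q$.

Almost everywhere, $-2hL'(t)$ is the fraction of $i\in I$ with $S_i\in(t-h,t+h]$.
Split $[0,1]$ into cells of length $\ell=1/\lceil n^{1/4}\rceil$, and put $\omega=\sqrt{\ell\log n/n}=o(h)$.
Extend $\xi=H_J-\id$ and $\zeta=G-\id$ by zero outside $[0,1]$.
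Apply (F2) with a union bound over intervals whose endpoints lie on a grid of mesh at most $1/n$, and pass to all intervals by monotonicity.
With probability at least $1-Cn^{-2}$, this gives the following.
\begin{itemize}
\item[(i)] Both $\xi$ and $\zeta$ vary by at most $C\omega$ on every interval of length $2\ell$.
\item[(ii)] For every cell $E$, either sign, and every interval $\Delta\subseteq[q-\kappa,q+\kappa]$ of length at most $3h$, the frequency in $I$ of the event $\{V\in E,\ \pm(U-V)\in\Delta\}$ is within $C\sqrt{\ell h\log n/n}$ of its probability.
\end{itemize}
In (ii) we used that this probability is $O(\ell h)$ and that $n\ell h\ge\log n$.

Only items with $\bigl||U_i-V_i|-t\bigr|\le\ell$ can be counted, since $D=o(\ell)$.
Consider those with $U_i>V_i$ and with $V_i$ in a cell $E$ whose left endpoint is $v_E$.
By (i) and \eqref{eq:approx}, they satisfy
\[
S_i=U_i-V_i+d_E+O(\omega),\qquad d_E=\xi(v_E+t)-\zeta(v_E)=o(\ell).
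\]
The counted items of this type are therefore sandwiched between two events as in (ii), whose intervals are centered at $t-d_E$ and have length $2h+O(\omega)$.
For any fixed interval of this kind, the probability of the event is
\[
2h\int_{E\cap[0,1-t]}\psi(v+t,v)\,dv+O(\omega\ell+h\ell^2),
\]
with a further error $O(h\ell)$ for the $O(1)$ cells within distance $\ell$ of $1-t$.
Since (ii) is uniform over intervals, it applies although $d_E$ is random.
Items with $U_i<V_i$ are handled in the same way.
Summing over the $1/\ell$ cells and dividing by $2h$ gives
\[
|L'(t)+f(t)|\le C\Bigl(\frac\omega h+\ell+\sqrt{\frac{\log n}{n\ell h}}\Bigr)\le Cn^{-1/8}\sqrt{\log n}\le n^{-1/9}.\qedhere
\]
\end{proof}

Let $\calG$ be the event that these conclusions hold for all $2K+2$ losses, and let $D$ now denote the largest of the corresponding quantities.
Then $\Prob(\calG^c)\le Cn^{-2}$ and $\E D^2\le C/n$.
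Put $z'=\Phi_{K+1}^\circ\circ\dots\circ\Phi_2^\circ(z_0)$.

\begin{lemma}[Contraction and Stability]\label{lem:contract}
On $\calG$ the following hold.
\begin{itemize}
\item[(a)] $|\theta(z_K)-q|\le CD$ and $|\theta(z_K)-\theta(z_K^\circ)|\le C/n$.
\item[(b)] $L_{K+1}^\circ(\theta(z_K^\circ))-\alpha'=z'-z_K^\circ+O(1/n)$.
\item[(c)] Suppose that one item is replaced, with all index sets kept fixed, and that $\calG$ also holds for the new data. Then $\theta(z_K)$ changes by at most $C/n$.
\end{itemize}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:block} gives $\tau(p)=q+O(D+|p-\alpha|)$ for $|p-\alpha|\le\rho$, and $D=o(\rho)$.
Within distance $O(\rho)$ of $q$, every loss has slope $-f(q)+O(n^{-1/9})$.
Therefore $\eta=(1-\varepsilon)/(f(q)+O(n^{-1/9}))$.
For any of the losses $L$, put $\varphi(z)=z+L(\theta(z))-\alpha'$.
On $[-\rho,\rho]$ we obtain
\begin{equation}\label{eq:phi}
\varphi'=\varepsilon+O(n^{-1/9})\in[0,2\varepsilon],\qquad|\varphi(z)|\le CD+2\varepsilon|z|\le\rho/2 .
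\end{equation}
The function $\varphi$ also increases on $(-\infty,-\rho]$.
So the associated map $\Phi$ equals $\varphi$ on $[-\rho,\rho]$, and equals $\max\{\varphi(\rho),z-\alpha'\}$ for $z>\rho$.
Since $(K-8)\alpha'\ge1$, every run from $z_0$ lies in $[-\rho,\rho]$ from step $K-8$ onwards.
Iterating \eqref{eq:phi} eight times gives $|z_K|\le CD+(2\varepsilon)^8\rho\le CD$, because $\varepsilon^8\rho\le1/n$.
This proves the first part of (a).

Now compare two runs of at least $K$ steps whose last eight maps differ pairwise by at most $\Delta$ on $[-\rho,\rho]$.
By \eqref{eq:phi}, their final states differ by at most
\begin{equation}\label{eq:forget}
2\rho(2\varepsilon)^8+8\Delta\le C/n+8\Delta .
\end{equation}
The scores defining $L_k$ and $L_k^\circ$ differ by $O(1/n)$, and the losses are $C$-Lipschitz near $q$.
So $\Delta=O(1/n)$ for these two runs, which proves the second part of (a).
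For $z_{K+1}^\circ$ and $z'$ we have $\Delta=0$.
Also $z_{K+1}^\circ=z_K^\circ+L_{K+1}^\circ(\theta(z_K^\circ))-\alpha'$, which proves (b).

For (c), the replacement moves $G$ and each $H_J$ by $O(1/n)$.
By \eqref{eq:approx}, it moves every score except that of the replaced item by $O(1/n)$.
Each loss thus changes by $O(1/n)$ near $q$.
The slope of $L_0$ is bounded away from zero there, so $\tau(\alpha)$ and $\tau(\alpha\pm\rho)$ change by $O(1/n)$.
Hence $\eta\rho$ changes by $O(1/n)$, and so do $\theta$ and every $\varphi$, uniformly on $[-\rho,\rho]$.
Now apply \eqref{eq:forget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
We first bound the coverage.
We then expand both length and coverage in the mean threshold, and use the coverage bound to control that mean.

\emph{Step 1: coverage.}
The lower bound is Theorem~\ref{thm:valid}.
The bounded variables $z'$ and $z_K^\circ$ have the same law.
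So Lemma~\ref{lem:contract}(b) gives $\E L_{K+1}^\circ(\theta(z_K^\circ))=\alpha+O(1/n)$.
By Lemma~\ref{lem:contract}(a), identity \eqref{eq:sym} and the Lipschitz bound on $\calG$,
\[
\Prob(R_N\notin\calC_N)\ge\E L_{K+1}^\circ\bigl(\theta(z_K^\circ)+C/n\bigr)-\Prob(\calG^c)\ge\alpha-O(1/n).
\]

\emph{Step 2: decoupling.}
Let $T$ be $\theta(z_K)+h\Gamma$ clipped to $[-1,1]$.
Scores lie in $[0,1]$, so clipping does not change $\calC_N$.
Put $H=H_{J_{K+1}^\circ}$, $\mu=\E T-q$ and
\[
\Xi=\|H-\id\|+\|G-\id\|+|T-q|+h .
\]
Lemma~\ref{lem:contract}(a) gives $\E\Xi^2\le C/n$.
Let $(U,V)$ be a fresh pair, independent of everything else.
Let $l$ be an index chosen independently of the data, and replace item $l$ by an independent copy.
By Lemma~\ref{lem:contract}(c), this changes $(H,G,T)$ by $O(1/n)$, outside an event of probability $O(n^{-2})$.
The new triple has the law of the old one and is independent of $(U_l,V_l)$.
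We call this step \emph{decoupling item $l$}.

\emph{Step 3: expansion of the length.}
The set $W$ is independent of the data and $T$.
The expected number of $r\in[N]$ with $|W\cap[r]|=p$ is $(N+1)/(b+1)$ for $1\le p\le b$, and one less for $p=0$.
The number of $p$ with $g_N(p)\le T$ is $b\len(G(V_N),T)+O(1)$.
Decoupling item $N$ therefore gives
\[
\E|\calC_N|/N=\E\int_0^1\len(G(v),T)\,dv+O(1/n).
\]
For $T\ge0$, the integrand is $\min\{G(v)+T,1\}-\max\{G(v)-T,0\}$.
Its linearization around $(G(v),T)=(v,q)$ is exact unless $v$ is within $\Xi$ of $q$ or $1-q$, and there the error is $O(\Xi)$.
Moreover $\Prob(T<0)=O(1/n)$ and $\E G(v)=v$.
Hence
\begin{equation}\label{eq:length}
\Exc(\calC_N)=2(1-q)\mu+O(1/n).
\end{equation}

\emph{Step 4: expansion of the coverage.}
Let $\Pi(x)=\Prob(|H(U)-G(V)|\le T+x)$.
By decoupling item $N$, the coverage lies between $\Pi(-C/n)-O(n^{-2})$ and $\Pi(C/n)+O(n^{-2})$.
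We claim that
\begin{equation}\label{eq:cover}
\Pi(x)=1-\alpha+f(q)\mu+O(1/n)\qquad\text{for }|x|\le C/n .
\end{equation}
With Step~1 and $f(q)>0$, this gives $\mu=O(1/n)$, and \eqref{eq:length} completes the proof.

To prove the claim, put $y_\pm(v)=G(v)\pm(T+x)$.
Up to its endpoints, $\{u\in[0,1]:|H(u)-G(v)|\le T+x\}$ is the interval from
\[
a_-(v)=|\{u\in[0,1]:H(u)<y_-(v)\}|\quad\text{to}\quad a_+(v)=|\{u\in[0,1]:H(u)\le y_+(v)\}| .
\]
The number $a_\pm(v)$ lies between the projections of $v\pm q-\Xi$ and $v\pm q+\Xi$ onto $[0,1]$.
We have $\Prob(\Xi>\kappa)=O(1/n)$, and $\psi$ is Lipschitz.
Comparing with the band $|u-v|\le q$ gives
\begin{align*}
\Pi(x)-M(q)={}&\int_0^{1-q}\psi(v+q,v)\bigl(\E a_+(v)-v-q\bigr)\,dv\\
&-\int_q^1\psi(v-q,v)\bigl(\E a_-(v)-v+q\bigr)\,dv+O(1/n).
\end{align*}
Here the Taylor remainders and the omitted ranges of $v$ contribute $O(\E\Xi^2)$.
Since $\E y_\pm(v)=v\pm(q+\mu+x)$, it suffices to show
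\begin{equation}\label{eq:unbiased}
\int_0^{1-q}|\E a_+(v)-\E y_+(v)|\,dv=O(1/n).
\end{equation}
The corresponding bound for $a_-$ on $[q,1]$ has the same proof.

Choose $l$ uniformly from $J_{K+1}^\circ$.
On that set, $H(U_l)$ takes each of the values $1/b,\dots,1$ once.
So $\Prob(H(U_l)\le y_+(v))$ is within $1/b$ of the expected projection of $y_+(v)$ onto $[0,1]$.
The projection moves $y_+(v)$ by at most $\Xi$, and only for a set of $v\in[0,1-q]$ of measure at most $2\Xi$.
Thus
\[
\int_0^{1-q}\bigl|\Prob(H(U_l)\le y_+(v))-\E y_+(v)\bigr|\,dv=O(1/n).
\]
On the other hand, $\E a_+(v)=\Prob(H(U)\le y_+(v))$.
Decoupling item $l$ gives
\[
\bigl|\Prob(H(U_l)\le y_+(v))-\E a_+(v)\bigr|\le\Prob\bigl(|H(U)-y_+(v)|\le C/n\bigr)+O(n^{-2}).
\]
For $0\le k\le b$, put $p_k=|\{u\in[0,1]:bH(u)=k\}|$ and $p_k'=|\{v\in[0,1]:\lfloor bG(v)\rfloor=k\}|$.
The integral over $v$ of the last probability is at most
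\[
\E\sum_{|k-k'-b(T+x)|\le C}p_kp'_{k'}\le C\,\E\sum_k\bigl(p_k^2+(p_k')^2\bigr).
\]
The inequality holds for every value of $T$, since each index has $O(1)$ partners.
A spacing of $k$ uniform points has second moment $2/((k+1)(k+2))$.
Each $p_k$ is a spacing of $b$ points, and each $p_k'$ is a sum of at most $\lceil N/b\rceil$ spacings of $N$ points.
Both therefore have second moment $O(b^{-2})$, and the sum is $O(1/n)$.
This proves \eqref{eq:unbiased}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tcpr}}\label{app:tcpr}

\begin{lemma}[Width of an Envelope]\label{lem:width}
For every $\beta\in(0,1/2)$ there is $c_1>0$ such that the following holds for large $n$, with $x=c_1\sqrt{\log n/n}$.
If $m\ge n$, $\delta<n^{-1/4}$ and $k/n\in[\beta,1-\beta]$, then $R_k^+\ge N(k/n+x)$ and $R_k^-\le N(k/n-x)$.
\end{lemma}
\begin{proof}
Let $r=\lceil N(k/n+x)\rceil$.
The number $Z$ of calibration ranks in $[r]$ is hypergeometric, with mean $\nu=nr/N=k+nx+O(1)$ and variance at most $n/4$.
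Its mass function $\pi$ satisfies
\[
\frac{\pi(i+1)}{\pi(i)}=\frac{(r-i)(n-i)}{(i+1)(N-r-n+i+1)}=1+O\Bigl(\frac{|i-\nu|+1}n\Bigr)\qquad\text{for }|i-\nu|\le3nx .
\]
Indeed, $(r-\nu)(n-\nu)=\nu(N-r-n+\nu)$, and these four factors are all at least $c(\beta)n$ because $N\ge2n$.
By Chebyshev's inequality, $\pi(i)\ge c/\sqrt n$ for some $i$ within $\sqrt n$ of $\nu$.
Multiplying the ratios gives $\pi(i)\ge cn^{-1/2}e^{-Cnx^2}$ throughout $|i-\nu|\le3nx$, with $C$ independent of $c_1$.
At least $\sqrt n$ of these values of $i$ are below $k$.
For small enough $c_1$, it follows that
\[
\Prob(R_{(k)}>r)=\Prob(Z<k)\ge cn^{-Cc_1^2}>n^{-1/4}>\delta .
\]
By \eqref{eq:env}, $R_k^+>r$.
For $R_k^-$, take $r=\lfloor N(k/n-x)\rfloor$ and bound $\Prob(Z\ge k)$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tcpr}]
Replace $\tT$ by $\min\{\tT,1\}$, which does not change the sets.
Put $e=C/\sqrt n+\|H_{[n]}-\id\|+\|G-\id\|$, so that $\E e=O(n^{-1/2})$.
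By (F5), the proxy score of item $i$ is at least $|U_i-V_i|-e$.
Hence
\begin{equation}\label{eq:tcprq}
M(\tT+e)\ge1-\alpha+\delta-\|M_{[n]}-M\| .
\end{equation}
Since $M(q-y)\le1-\alpha-cy$ for $0\le y\le q$, this gives $\E(q-\tT)_+=O(n^{-1/2})$.

Choose $\beta\in(0,1/4)$ so that the points with $u\in[2\beta,1-2\beta]$ contribute at least $f(q)/2$ to the integrals defining $f(q)$.
Take $x$ from Lemma~\ref{lem:width}.
We claim that $\tT\ge q+x/5$ with probability $1-o(1)$, uniformly in $m$, $\delta$ and the envelope.
If $\delta\ge n^{-1/4}$, this follows from \eqref{eq:tcprq}, since $M$ is Lipschitz near $q$.
Otherwise, on the event $\|H_{[n]}-\id\|\le\beta$, the lemma shows that the proxy score of item $i$ is at least $Z_i-e$, where
\[
Z_i=|U_i-V_i|+x\,\one\{U_i\in[2\beta,1-2\beta]\}.
\]
These variables are i.i.d., and
\begin{align*}
\Prob(Z_i\le q+x/4)&=M(q+x/4)-\Prob\bigl(U\in[2\beta,1-2\beta],\ q-3x/4<|U-V|\le q+x/4\bigr)\\
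&\le1-\alpha-f(q)x/4+o(x).
\end{align*}
Since $x\sqrt n\to\infty$, the claim follows from (F1).

Finally, $\E|\CT_j|/N=\E\len(V_j,\tT)+O(n^{-1/2})$.
The difference $\len(v,t)-\len(v,q)$ is always at least $-2(q-t)_+$.
It is at least $x/5$ when $t\ge q+x/5$ and $v\le(1-q)/2$.
Therefore
\[
\Exc(\CT_j)\ge\frac x5\Bigl(\frac{1-q}2-o(1)\Bigr)-O(n^{-1/2})\ge c\sqrt{\frac{\log n}n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $j=N$, $(X,Y)=(V,U)$ and $A(X)=X$.
For $\calC\subseteq[N]$, put $\overline\calC=\bigcup_{r\in\calC}((r-1)/N,r/N]$.

\begin{lemma}[From Ranks to Outcomes]\label{lem:cont}
Let $(U,V)$ have uniform marginals and a Lipschitz density $\psi$ on $[0,1]^2$ that is bounded away from zero.
For $m\ge4$, every method as in Theorem~\ref{thm:lower} satisfies
\[
\Bigl|\Prob(R_N\in\calC_N)-\E\int_{\overline\calC_N}\psi(u,V_N)\,du\Bigr|\le C\bigl(m^{-1/2}+n/m\bigr),
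\]
where $C$ depends only on the Lipschitz constant and the minimum of $\psi$.
\end{lemma}
\begin{proof}
Let $\calO$ consist of the observations and the randomness of the method.
Given $\calO$, the $U_l$ with $l>n$ are independent with densities $\psi(\cdot,V_l)$.
With $B(u)=\#\{l<N:U_l\le u\}$,
\[
\Prob(R_N\in\calC_N)=\E\int_0^1\psi(u,V_N)\,\one\{1+B(u)\in\calC_N\}\,du .
\]
Since $B(u)$ is binomial, replacing $\psi(u,V_N)$ by $\psi((1+B(u))/N,V_N)$ costs $O(N^{-1/2})$.
The result is $\E\sum_{r\in\calC_N}\psi(r/N,V_N)\pi_r$, where $\pi_r=\int_0^1\Prob(B(u)=r-1\mid\calO)\,du$.
It remains to bound $\E\sum_r|\pi_r-1/N|$.

Choose an item uniformly from $\{n+1,\dots,N-1\}$.
Its rank among the first $N-1$ items has conditional law
\[
\pi_r'=\frac1{m-1}\sum_{l=n+1}^{N-1}\int_0^1\psi(u,V_l)\,\Prob(B_{-l}(u)=r-1\mid\calO)\,du,
\]
where $B_{-l}$ omits item $l$.
Ranks are distinct, so $\pi_r'\le1/(m-1)$, and hence $\sum_r|\pi_r'-1/N|\le2(n+1)/(m-1)$.
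The conditional variance of $B_{-l}(u)$ is at least $cmu(1-u)$.
By (F4),
\[
\sum_r|\pi_r-\pi_r'|\le\int_0^1\Bigl|1-\frac1{m-1}\sum_{l=n+1}^{N-1}\psi(u,V_l)\Bigr|\,du+\int_0^1\frac{C\,du}{\sqrt{mu(1-u)}} .
\]
Since $\E\psi(u,V_l)=1$, the right side has mean $O(m^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the distribution.}
Define $q\in(0,1)$ by $(1-q)^2=(1+\alpha)/2$, so that $\Lambda^*=(1-\alpha)/2$.
For $\sigma>0$, let $\lambda$ solve $\lambda(1-q)^2-\sigma(1-q)^3/3=\alpha$.
Then $\chi(u,v)=\lambda+\sigma(q-|u-v|)$ has integral $\alpha$ over $\{|u-v|>q\}$.
As $\sigma\to0$, we have $\lambda\to2\alpha/(1+\alpha)\in(0,1)$.
Fix $\sigma$ so small that $0<\chi<1$ on $[0,1]^2$, and put $a(v)=1-\int_0^1\chi(u,v)\,du>0$.
Let $(\phi_k)$ be a finite Lipschitz partition of unity on $[0,1]$, consisting of nonzero functions whose supports have diameter less than $q$.
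Set
\[
\psi_0(u,v)=\chi(u,v)+\sum_k\frac{a(u)\phi_k(u)\,a(v)\phi_k(v)}{\int_0^1a\phi_k}.
\]
This is a positive Lipschitz density with uniform marginals.
The sum vanishes outside the band $|u-v|\le q$, so the band has mass $1-\alpha$ and Assumption~\ref{ass:reg} holds.
Moreover, $\psi_0-\lambda$ is nonnegative on the band and negative outside it, and $|\psi_0-\lambda|\ge\sigma\bigl||u-v|-q\bigr|$.

\emph{Step 2: deviating from the band costs length.}
Let $\psi_1=(1-n^{-1/2})\psi_0+n^{-1/2}$, and write $\E_0,\E_1$ for expectations under the two densities.
Lemma~\ref{lem:cont} applies to both, with a common error $e=C(m^{-1/2}+n/m)$.
Let $\Delta$ be the symmetric difference of $\overline\calC_N$ and $\{u\in[0,1]:|u-V_N|\le q\}$.
The sign of $\psi_0-\lambda$ gives
\[
\E_0\int_{\overline\calC_N}\bigl(\psi_0(u,V_N)-\lambda\bigr)\,du=1-\alpha-\lambda\Lambda^*-\E_0\int_\Delta|\psi_0(u,V_N)-\lambda|\,du .
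\]
The set of $u$ with $\bigl||u-v|-q\bigr|\le y$ has measure at most $4y$.
So the last integral is at least $\sigma|\Delta|^2/8$.
Validity under $\psi_0$ now yields
\begin{equation}\label{eq:quad}
\lambda\Exc(\calC_N)\ge\frac\sigma8\,\E_0|\Delta|^2-e .
\end{equation}

\emph{Step 3: validity forces a deviation.}
Under $\psi_1$, the band has mass $1-\alpha-(1-\alpha)/(2\sqrt n)$.
Validity under $\psi_1$ therefore requires
\[
(\max\psi_1)\,\E_1|\Delta|\ge(1-\alpha)/(2\sqrt n)-e .
\]
If $m\ge C_0n^2$, then $e\le C/(\sqrt{C_0}\,n)$.
So $\E_1|\Delta|\ge c/\sqrt n$ for all large $C_0$.
The test features have the same law under both densities.
Under $\psi_0$, the likelihood ratio of the observations thus has second moment
\[
\Bigl(1+\frac1n\iint\frac{(1-\psi_0)^2}{\psi_0}\Bigr)^n\le C .
\]
By the Cauchy--Schwarz inequality, $\E_0|\Delta|^2\ge(\E_1|\Delta|)^2/C\ge c/n$, with $c$ independent of $C_0$.
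Substitute this into \eqref{eq:quad} and take $C_0$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:guard}}\label{app:guard}
\begin{proof}
Property~1 holds by construction.
If $\min\{n,m\}<n_0$, property~2 is the validity of TCPR.
Assume from now on that $\min\{n,m\}\ge n_0$, with $n_0$ large in terms of $\alpha$ and $\delta$.

Condition on the multiset of items.
Call $s(X_i,R_i)$ the true score of item $i$, and let $\bar L(t)$ be the fraction of all $N$ true scores that exceed $t$.
Let $\calE$ be the event that the following hold for all $t$.
\begin{itemize}
\item[(a)] $\bar L(t+w)-w\le L_k(t)\le\bar L(t-w)+w$ for $k=0,\dots,K$.
\item[(b)] Among the calibration items, and also among the non-pilot items, the fraction of true scores above $t$ is within $w$ of $\bar L(t)$.
\item[(c)] Every TCPR proxy score is at least the corresponding true score minus $w$.
\item[(d)] $\calC_j\subseteq\{r:s(X_j,r)\le\theta(z_K)+w\}$.
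\end{itemize}
Each of $I_k$, $J_k$, $W$, the calibration set and the non-pilot set selects a uniform subset of the population, of size at least $cn$.
Order the population by rank, or by true score with ties broken arbitrarily, and apply (F3) at $O(1/w)$ cut points.
All the resulting empirical CDFs are uniformly within $w/10$ of their population versions, except with probability $Cw^{-1}e^{-cnw^2}$.
The RA score is $(1/N)$-Lipschitz in $r$, and $h+1/b=o(w)$.
This gives (a), (b) and (d), and with (F5) it gives (c).
Hence $\Prob(\calE^c)\le n^{-2}$.

Call a pilot \emph{typical} if (a) holds for $k=0$ and (b) holds for the non-pilot items.
Being typical and passing are both $\calF_0$-measurable events.
We distinguish two cases, according to the multiset.

\emph{Case 1: no typical pilot passes.}
On $\calE$ the output is $\CT_j$.
Let $t^*=\min\{t:\bar L(t)\le\alpha-\delta+w\}$, and let $E$ be the event in \eqref{eq:env}.
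On $E$, at most a fraction $\alpha-\delta$ of the true calibration scores exceed $\tT$.
By (b), $\tT\ge t^*$ on $E\cap\calE$.
The event $E$ depends only on which items are in the calibration set.
Given that set, the probability of $s(X_j,R_j)\le t^*$ is the corresponding fraction of the test items.
This fraction has mean $1-\bar L(t^*)$ and standard deviation at most $m^{-1/2}$.
The coverage is therefore at least
\[
(1-\delta)(1-\alpha+\delta-w)-m^{-1/2}-n^{-2}.
\]
This exceeds $1-\alpha$ for large $n_0$, since $(1-\delta)(1-\alpha+\delta)=1-\alpha+\delta(\alpha-\delta)$.

\emph{Case 2: some typical pilot passes.}
For any such pilot, put $t^+=\theta(\rho)$.
By \eqref{eq:check} and (a),
\begin{equation}\label{eq:plus}
\bar L(t^+)\le\alpha'-w,\qquad\bar L(t^++2w)\ge\alpha-\delta/2-w .
\end{equation}
On $\calE$, (b) and (c) give $\bar L(\tT+w)\le\alpha-\delta+w$.
As $w<\delta/4$, it follows that on $\calE$
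\begin{equation}\label{eq:gap}
\tT>t^++w\qquad\text{for the value $t^+$ of every typical passing pilot.}
\end{equation}
Fix one such value $t^*$, depending only on the multiset.

Suppose that the realized pilot fails.
On $\calE$, miscoverage then implies $s(X_j,R_j)>t^*$, by \eqref{eq:gap}.
Given any typical pilot, this has probability at most $\bar L(t^*)+w\le\alpha'$, by (b) and \eqref{eq:plus}.

Suppose that the realized pilot passes.
On $\calE$, (a) gives $L_k(t)\le L_0(t-2w)+2w$.
The first condition in \eqref{eq:check} then gives $\Phi_k(z)\le\max\{\rho,z-\alpha'\}$ for all $z$, so $z_K\le\rho$.
By (d) and \eqref{eq:gap}, $\calC_j\subseteq\CT_j$, and the output is $\calC_j$.
Given the pilot, $\calC_j$ misses $R_j$ with probability at most $\alpha'$, by Theorem~\ref{thm:valid}.

The miscoverage in Case~2 is thus at most
\[
\alpha'\,\Prob(\text{fail})+\alpha'\,\Prob(\text{pass})+n^{-2}\le\alpha .
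\]
This proves property~2.

For property~3, we may assume that $n$ is large.
With probability $1-O(n^{-2})$, the conclusions of Lemma~\ref{lem:block}, and hence \eqref{eq:phi}, hold for $L_0$.
The supremum in \eqref{eq:check} is then at most $\rho/2+O(w)\le\rho$, and $L_0(\theta(\rho)+3w)=\alpha+O(\rho)$.
So the pilot passes.
If $\calE$ also holds, we are in Case~2 and the output is the RCR set at working level $\alpha'$.
The two methods thus agree with probability $1-O(n^{-2})$, and Theorem~\ref{thm:eff} together with property~2 gives \eqref{eq:eff}.
\end{proof}

\end{document}
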